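# POINT PROCESSES WITH EXPONENTIALLY BOUNDED CUMULANTS AND THEIR SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional central limit theorem of Eichler (1995) assumes that the $k$th reduced cumulant measure of a stationary point process has weighted total variation at most $C^k$. We ask which processes have this property. It forces the logarithm of the probability generating functional to be a polynomial, but it does not force a Poisson cluster structure. We show that one inequality characterizes the polynomials which occur, up to positive scaling and approximation. For degree at most $m$, the infimum of the spectral density at zero, relative to the Poisson level, is of exact order $1/m$. If the degree and the intensity may be large, finitely many continuous and sufficiently decaying factorial cumulant densities can be prescribed exactly, provided that the spectral density is strictly positive.

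*AMS subject classifications.* Primary 60G55; secondary 60E10, 62M15.

*Key words and phrases.* Point processes, cumulant spectra, generating functional, Gauss-Poisson process, realizability.

## 1 Introduction

Since Brillinger (1972), limit theorems for the spectral analysis of point processes have usually been derived from conditions on cumulants. Let $N$ be a stationary point process on $\mathbb R$ with mean intensity $p>0$, cumulant measures $C_k$ and reduced cumulant measures $C_k'$. We normalize its spectral density as
$$f_2(\lambda)=(2\pi)^{-1}\int_{\mathbb R}e^{-i\lambda u}\,dC_2'(u),$$
so that $f_2=p/2\pi$ for a Poisson process. Eichler (1995) proved weak convergence of the empirical spectral process under the following hypothesis.

**(A1)** $N$ is orderly and stationary, and for some constant $C$,
$$\int_{\mathbb R^{k-1}}(1+|u_j|)\,|dC_k'(u_1,\dots,u_{k-1})|\le C^k,\qquad 1\le j<k,\quad k\ge2 .$$

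The exponential bound supplies the moment inequality behind the chaining argument. It has the appearance of a mixing condition. In this paper, we ask which processes satisfy it and which spectra they can have.

It turns out that (A1) is an algebraic restriction. It implies that the generating functional $G(h)=\mathbb E\prod_{t\in N}h(t)$ has the form
$$\log G(h)=\sum_{k=1}^m\frac1{k!}\int_{\mathbb R^k}\{h(x_1)\cdots h(x_k)-1\}\,dQ_k(x)\tag{1.1}$$
with $m\le C$ and signed measures $Q_k$. Nonnegative $Q_k$ give Poisson cluster processes with clusters of at most $m$ points. The difficulty is to decide which *signed* measures are possible.

This question has some history. For $m=2$, only the Gauss-Poisson cluster processes occur [Newman (1970), Milne and Westcott (1972)]. The infinitely divisible case was treated by Ammann and Thall (1977). For integer-valued random variables and vectors, negative coefficients were found by Lévy (1937) and Cuppens (1975). Milne and Westcott (1972, 1993) posed the characterization problem for point processes and, in the later paper, gave examples. As far as we know, it has remained open for $m\ge3$.

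Our main result solves the stationary problem up to scaling and approximation. The inequality $|G(h)|\le G(|h|)$ is obviously necessary. We show that, for continuous and sufficiently decaying densities, it becomes sufficient after adding an arbitrarily small cluster component and multiplying all $Q_k$ by a large number. For general measures, it characterizes the weak limits of rescaled admissible measures. We do not determine the smallest admissible multiplier. The algebraic tool is the theorem of Tan and To (2018) on large powers of polynomials, which extends De Angelis (2003) by means of a result of Catlin and D'Angelo (1999).

Section 2 contains the characterization. In Section 3, we obtain two consequences for spectra. First, the infimum of $2\pi f_2(0)/p$ over processes of degree at most $m$ is of exact order $1/m$. Second, at high intensity, (A1) is compatible with any finite list of continuous, sufficiently decaying factorial cumulant densities whose second order spectrum is strictly positive. For comparison, the realizability theorem of Kuna, Lebowitz and Speer (2007, Theorem 3.1) applies only if $|2\pi f_2/p-1|\le1/e$, and their extension to third order correlations assumes a hard core. Three lemmas on polynomials are proved in the Appendix.

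## 2 Characterization of the processes

Test functions $h$ are bounded, measurable and complex valued. We write $h^{\otimes k}(x)=h(x_1)\cdots h(x_k)$ and $d(x)=\max_{i,j}|x_i-x_j|$. For a translation invariant signed measure $Q$ on $\mathbb R^k$ with reduced measure $Q'$, let
$$\|Q\|=\int\{1+d(u,0)\}\,|dQ'(u)| .$$

Let $\Gamma_k$ be the factorial cumulant measures of $N$ [cf. Daley and Vere-Jones (1988)]. We say that $N$ has *order at most $m$* if $\Gamma_k=0$ for all $k>m$. In this case, the factorial moments of each count have an entire exponential generating function. Hence, whenever $h-1$ has bounded support,
$$G(h)=\exp\Big\{\sum_{k=1}^m\frac1{k!}\int(h-1)^{\otimes k}\,d\Gamma_k\Big\}.\tag{2.1}$$

**Theorem 2.1** *Let $N$ be an orderly stationary point process with finite moments. Then (A1) holds if and only if, for some $m$, $N$ has order at most $m$ and $\|\Gamma_k\|<\infty$ for $k\le m$. Under (A1), the order is at most $C$.*

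The proof uses a periodicity argument familiar from the decomposition theory of Poisson laws [cf. Linnik and Ostrovskii (1977)].

*Proof.* Assume (A1). Let $A_1,\dots,A_r$ be disjoint bounded intervals of total length $a$. The cumulant series $\psi(t)$ of $\sum t_jN(A_j)$ is entire, and
$$|\psi(t)|\le a\{p\|t\|_\infty+\exp(C\|t\|_\infty)\}.\tag{2.2}$$
The moment series therefore converges everywhere, so $\mathbb E\exp\sum t_jN(A_j)=e^{\psi(t)}$ on $\mathbb C^r$.

The function $\psi(t+2\pi ie_j)-\psi(t)$ takes values in $2\pi i\mathbb Z$, so it is constant and equal to $\psi(2\pi ie_j)$. Applying (2.2) to $A_j$ alone shows that this constant is zero if $A_j$ is shorter than a fixed positive number. For such intervals, we thus have a Laurent expansion $\psi(t)=\sum_{\alpha\in\mathbb Z^r}a_\alpha e^{\alpha\cdot t}$.

Cauchy's estimate at $\operatorname{Re}t_j=s\operatorname{sign}\alpha_j$, with $s\to\infty$, gives $a_\alpha=0$ if $\sum|\alpha_j|>C$. Negative powers are impossible, since $\operatorname{Re}\psi\le0$ when all $\operatorname{Re}t_j\le0$. Hence $\log\mathbb E\prod z_j^{N(A_j)}$ is a polynomial of degree at most $C$. Its derivatives at $(1,\dots,1)$ are the values of the $\Gamma_k$ on products of the $A_j$. Thus $\Gamma_k=0$ for $k>C$.

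Now recall that $C_k$ is the sum, over the partitions $\pi$ of $\{1,\dots,k\}$, of the images of $\Gamma_{|\pi|}$ on the corresponding diagonals. These images have the same norm as $\Gamma_{|\pi|}$. By induction, (A1) implies $\|\Gamma_k\|<\infty$. Conversely, at most $m^k$ partitions have $m$ or fewer blocks, so order at most $m$ gives $\|C_k\|\le m^k\max_{l\le m}\|\Gamma_l\|$. This yields (A1). □

By a *functional* of degree at most $m$, we mean
$$P(h)=\sum_{k=1}^m\frac1{k!}\int h^{\otimes k}\,dQ_k ,$$
where the $Q_k$ are symmetric signed measures with $|Q_k|(B\times\mathbb R^{k-1})<\infty$ for bounded $B$. We call $P$ *finite* or *invariant* if all $Q_k$ are finite or translation invariant, respectively. We write $P\succeq\tilde P$ if $Q_k\ge\tilde Q_k$ for all $k$.

We call $P$ *realizable* if some point process satisfies (1.1) for all $0\le h\le1$ such that $1-h$ has bounded support. This process has order at most $m$. Formulas (1.1) and (2.1) are related by
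$$\Gamma_k=\sum_{j=0}^{m-k}\frac1{j!}\,Q_{k+j}(\,\cdot\times\mathbb R^j),\qquad Q_k=\sum_{j=0}^{m-k}\frac{(-1)^j}{j!}\,\Gamma_{k+j}(\,\cdot\times\mathbb R^j).\tag{2.3}$$
By Theorem 2.1, the processes satisfying (A1) are exactly the orderly realizations of invariant functionals with all $\|Q_k\|<\infty$.

Let $\tau_tP(h)=P(h(\cdot+t))$, and put $\overline P=\int_{\mathbb R}\tau_tP\,dt$ for finite $P$. We need three elementary facts.

**(R1)** If $P\succeq\tilde P$ and $\tilde P$ is realizable, then so is $P$. Indeed, $P-\tilde P$ is realized by a Poisson cluster process, which can be superposed independently.

**(R2)** If $P$ is finite and $\int_0^1\tau_tP\,dt$ is realizable, then so is $\overline P$. For this, superpose independent copies shifted by the integers.

**(R3)** Let $F$ be a real polynomial with $F(0)=0$ such that $e^F$ has nonnegative Taylor coefficients. Then $F(\mu_1(h),\dots,\mu_r(h))$ is realizable for any probability measures $\mu_j$, where $\mu_j(h)=\int h\,d\mu_j$. For this, draw $r$ counts with generating function $\exp\{F(z)-F(1,\dots,1)\}$ and place the points independently according to the $\mu_j$.

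Following the terminology for analytic characteristic functions, we call $P$ a *ridge functional* if
$$\operatorname{Re}P(h)\le P(g)\qquad\text{whenever }|h|\le g\text{ and }g\text{ has bounded support.}\tag{2.4}$$
For finite $P$, this extends to all bounded $g$. Similarly, a real polynomial $F$ with $F(0)=0$ is a *ridge polynomial* if $\operatorname{Re}F(z)\le F(x)$ whenever $|z_j|\le x_j$ for all $j$.

Fix $\beta>2$, let $\omega$ be the probability density proportional to $(1+|x|)^{-\beta}$, and put
$$V_m(h)=\sum_{k=1}^m\frac1{k!}\Big(\int h\omega\Big)^k .$$
Then $\overline V_m$ belongs to a Poisson cluster process. Its densities satisfy
$$\Omega_k(x)=\int\prod_{i=1}^k\omega(x_i-t)\,dt\ \ge\ c\,\{1+d(x)\}^{-\beta(k-1)}.\tag{2.5}$$
Since $\omega$ has a finite mean, these measures have finite norm. Consequently, a realizable invariant functional whose densities are $O(\Omega_k)$ gives a process satisfying (A1). The process is simple, hence orderly, because $\Gamma_2$ is absolutely continuous.

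**Assumption** We impose the following condition on a real function $u_k$ on $\mathbb R^k$.

**(D)** $u_k$ is continuous, symmetric and translation invariant, and $d(x)^{\beta(k-1)}u_k(x)\to0$ as $d(x)\to\infty$.

By (2.5), this implies
$$\sup_x\frac{|u_k(x)|\min\{1,d(x)/L\}}{\Omega_k(x)}\to0\qquad(L\to\infty).\tag{2.6}$$

The following characterization is our main result.

**Theorem 2.2** *Let $m\ge2$, and let $P$ be an invariant functional of degree at most $m$.*

*(i) If $P$ is realizable, then it is a ridge functional.*

*(ii) Suppose that the $Q_k$ have densities satisfying (D). Then $P$ is a ridge functional if and only if, for every $\varepsilon>0$, the functional $n(P+\varepsilon\overline V_m)$ is realizable for all sufficiently large real $n$. The resulting processes satisfy (A1).*

The proof rests on a result about averages of finite functionals. A *step function* on $\mathbb R^k$ is constant on the products of the cells of a finite partition $I_1,\dots,I_r$ of $\mathbb R$ into intervals. We call a functional *regular* if its densities are $v_k\omega^{\otimes k}$, where each $v_k$ is a uniform limit of step functions. Given a partition, $\mu_j$ denotes the probability measure with density proportional to $\omega1_{I_j}$, and $\mu(h)=(\mu_1(h),\dots,\mu_r(h))$.

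**Theorem 2.3** *Let $R$ be a regular ridge functional of degree at most $m$, where $m\ge2$, and let $\varepsilon>0$. Then $n(\overline R+\varepsilon\overline V_m)$ is realizable for all sufficiently large $n$, by a process satisfying (A1).*

*Proof.* The average $R_1=\int_0^1\tau_tR\,dt$ is a ridge functional. Its densities, divided by $\omega^{\otimes k}$, are
$$\tilde v_k(x)=\int_0^1v_k(x_1-t,\dots,x_k-t)\prod_{i=1}^k\frac{\omega(x_i-t)}{\omega(x_i)}\,dt .$$
The ratios lie in $[2^{-\beta},2^\beta]$ and tend to one at infinity. If $v_k$ is a step function, dominated convergence shows that $\tilde v_k$ extends continuously to $[-\infty,\infty]^k$. By uniform approximation, $R_1$ is therefore regular.

We also have $\varepsilon\int_0^1\tau_tV_m\,dt\succeq2\delta V_m$ with $2\delta=2^{-\beta m}\varepsilon$. By (R1) and (R2), it suffices to realize $n(R_1+2\delta V_m)$.

Choose a partition such that every $\tilde v_k$ is uniformly within $\delta$ of its cell averages with respect to $\omega^{\otimes k}$. Define
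$$F(z)=R_1\Big(\sum_jz_j1_{I_j}\Big),\qquad S(z)=V_m\Big(\sum_jz_j1_{I_j}\Big).$$
Then $F$ is a ridge polynomial, and all coefficients of $S$ of degrees $1,\dots,m$ are positive. The functional $F(\mu(h))$ is obtained from $R_1$ by replacing each $\tilde v_k$ by its cell averages, while $S(\mu(h))=V_m(h)$. Thus
$$R_1+2\delta V_m\succeq(F+\delta S)\circ\mu .$$
By Lemma A.1, $\exp\{n(F+\delta S)\}$ has nonnegative coefficients for large $n$. Now apply (R3) and (R1). The densities of $\overline R$ are $O(\Omega_k)$, which gives (A1). □

*Proof of Theorem 2.2.* (i) Let $|h|\le g$, with $g$ supported in $B\subset[-L,L]$. Let $h_L$ and $g_L$ be obtained by resetting both functions to one outside $[-L,L]$. From $|G(h_L)|\le G(g_L)$, we get
$$\operatorname{Re}\sum_k\frac1{k!}\int(h_L^{\otimes k}-g_L^{\otimes k})\,dQ_k\le0 .$$
The integrands are bounded and vanish unless some coordinate is in $B$. Letting $L\to\infty$ gives (2.4).

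(ii) The realizability condition implies (2.4), by (i) and $\varepsilon\to0$. Conversely, let $P$ be a ridge functional with densities $u_k$. Then $R(h)=L^{-1}P(h1_{[0,L]})$ is a regular ridge functional, and $\overline R$ has densities $u_k(1-d/L)_+$. By (2.6), for large $L$,
$$P+\varepsilon\overline V_m\succeq\overline R+\tfrac\varepsilon2\overline V_m .$$
Theorem 2.3 and (R1) complete the proof. □

The smoothness assumption can be dropped if we allow weak approximation.

**Corollary 2.4** *Let $m\ge2$. An invariant functional $P$ of degree at most $m$ is a ridge functional if and only if there are processes of order at most $m$ satisfying (A1), with functionals $P_j$, and numbers $n_j>0$ such that the reduced measures of $P_j/n_j$ converge weakly to those of $P$.*

*Proof.* For $h$ of bounded support, $u\mapsto\int h(t)\prod_ih(t+u_i)\,dt$ is continuous with compact support. Hence (2.4) is preserved under weak limits.

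Conversely, multiplying $Q_k$ by $(1-d/L)_+$ preserves (2.4), as in the last proof. So does replacing $h$ by $\varphi*h$, where $\varphi$ is a continuous probability density with compact support. After these two operations, the densities satisfy (D). Apply Theorem 2.2 with $L\to\infty$, $\varepsilon\to0$ and the support of $\varphi$ shrinking to zero. □

## 3 Application to the spectra of point processes

We begin with the standard models.

**Example 3.1** For a Poisson cluster process, $\Gamma_k$ is the intensity measure of $k$-tuples of distinct points from one cluster. Its order is therefore finite only if the cluster size is bounded, and then all $Q_k$ are nonnegative. So (A1) fails for every linear Hawkes process with nonzero kernel and for Neyman-Scott processes with Poisson numbers of offspring.

For a Cox process of finite order, the directing measure of an interval has a polynomial cumulant generating function. By the theorem of Marcinkiewicz (1939), it is normal and, being nonnegative, constant. Hence the process is Poisson.

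Finally, by (2.1), the generating function of a count has no zeros. This excludes processes with a positive dead time. It also excludes determinantal processes with Hermitian kernel, whose counts are sums of independent Bernoulli variables [Hough et al. (2006)].

These remarks concern the hypothesis of Eichler's functional limit theorem, not its conclusion. For Hawkes processes, see for example the spectral limit theory of Tang et al. (2026).

**Example 3.2** Order three already allows stationary processes which are not Poisson cluster processes. Let
$$F(z)=3\sum_{i,j=1}^3z_i^2z_j-z_1z_2z_3,\qquad z_j=x_je^{i\theta_j}.$$
By symmetry, let $x_1$ be the largest modulus. Then $x_1x_2x_3$ is at most each of $x_1^2x_2$, $x_1^2x_3$ and $x_1^3$, and
$$\theta_1+\theta_2+\theta_3=(2\theta_1+\theta_2)+(2\theta_1+\theta_3)-3\theta_1 .$$
Inequality (A.1) of the Appendix shows that $F$ is a ridge polynomial.

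Put $R=F\circ\mu$ with $I_j=[3j,3j+1]$. Near $(3,6,9)$, only the term $-z_1z_2z_3$ contributes to the third density of $\overline R$. For small $\varepsilon$, Theorem 2.3 thus gives a process satisfying (A1) whose measure $Q_3$ is not nonnegative.

Poisson cluster processes always have $f_2(0)\ge p/2\pi$. We next determine how far negative coefficients can lower this value. Let $\kappa_m$ be the infimum of $2\pi f_2(0)/p$ over all processes of order at most $m$ which satisfy (A1). Variance bounds of a different kind, for bounded variables with zero-free regions, were derived from the inequality $|G(z)|\le G(|z|)$ by Michelen and Sahasrabudhe (2022).

**Theorem 3.3** *We have $\kappa_m=1$ for $m\le3$ and $\kappa_m<1$ for $m\ge4$. There is an absolute constant $c_0$ such that*
$$\frac1{8m}\le\kappa_m\le\frac{c_0}m\qquad\text{for all }m\ge1 .$$
*Moreover, every point process of order at most $m$ satisfies $\operatorname{var}N(A)\ge\mathbb EN(A)/(8m)$ for all bounded Borel sets $A$.*

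*Proof.* Write $\log\mathbb Ez^{N(A)}=F(z)-F(1)$, where $F(z)=\sum_{k=1}^ma_kz^k$ is a ridge polynomial. With $\psi(t)=F(e^t)$, the mean of $N(A)$ is $\psi'(0)$ and its variance is $\psi''(0)$.

If $m\le3$, all $a_k$ are nonnegative by (A.3), so $\psi''(0)\ge\psi'(0)$. Since $2\pi f_2(0)=\lim_TT^{-1}\operatorname{var}N([0,T])$, this gives $\kappa_m=1$.

For general $m\ge2$, we use
$$\Delta(t,\theta)=\sum_ka_ke^{kt}(1-\cos k\theta)\ge0 .$$
Let $0<b<\pi/m$, and let $Y_1,Y_2$ be independent with the logistic density $(\pi/4b)\cosh^{-2}(\pi y/2b)$. Since $\mathbb Ee^{kY_1}=kb/\sin kb$ for $k\le m$,
$$\mathbb E\,\Delta(t+Y_1+Y_2,2b)=2b^2\psi''(t).$$
A shift by $t$ multiplies the logistic density by at most $e^{\pi|t|/b}$. Letting $b\uparrow\pi/m$, we obtain
$$0\le\psi''(t)\le e^{m|t|}\psi''(0).\tag{3.1}$$

Next, for $r=e^{-s}<1$, the Poisson and Fejér formulas give
$$\psi(0)-\psi(-s)=\frac1{2\pi}\int_{-\pi}^\pi\frac{(1-r^2)\Delta(0,\theta)}{|e^{i\theta}-r|^2}\,d\theta,\qquad\psi'(0)=\frac1{2\pi}\int_{-\pi}^\pi\frac{2\Delta(0,\theta)}{|e^{i\theta}-1|^2}\,d\theta .$$
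As $|e^{i\theta}-r|\ge\frac{1+r}2|e^{i\theta}-1|$, it follows that
$$\psi(0)-\psi(-s)\le2\psi'(0)\tanh(s/2),$$
which is a case of Julia's lemma. Together with (3.1), this yields
$$\psi'(0)\{s-2\tanh(s/2)\}\le\int_0^s(s-t)\psi''(-t)\,dt\le\psi''(0)\,\frac{e^{ms}-1-ms}{m^2}.$$
Take $s=2/m$ and use $x-\tanh x\ge0.3x^3$ for $0\le x\le1/2$. Then
$$\psi''(0)\ge\frac{0.6}{(e^2-3)m}\,\psi'(0)\ge\frac{\psi'(0)}{8m}.$$

For the upper bounds, let $F=\sum a_kz^k$ be any nonzero ridge polynomial of degree at most $m$. Apply Theorem 2.3 to $R(h)=F(\int h\omega)$. The resulting process has
$$p=n\Big\{\sum ka_k+O(\varepsilon)\Big\},\qquad2\pi f_2(0)=n\Big\{\sum k^2a_k+O(\varepsilon)\Big\}.$$
Hence $\kappa_m\le\sum k^2a_k/\sum ka_k$. Lemma A.3 now gives $\kappa_m\le c_0/m$ for $m\ge24$, and $\kappa_m\le1$ covers the remaining values.

Finally, consider $F(z)=z-z^2/8+z^3+z^4$, an example of Lévy's type. We have
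$$1-\cos2\theta\le4(1-\cos\theta)\le8\{(1-\cos3\theta)+(1-\cos4\theta)\}.$$
The first bound for $|z|\le1$ and the second for $|z|\ge1$ show that $F$ is a ridge polynomial. For small $\sigma>0$, the ridge polynomial $F(\sigma z)$ has $\sum k^2a_k<\sum ka_k$. Thus $\kappa_4<1$. □

In particular, (A1) implies $f_2(0)\ge p/(16\pi C)$, so it excludes hyperuniformity. When the order and the intensity may be large, little else is excluded by finitely many cumulants. Below, we identify $q_2(x_1,x_2)$ with a function of $x_1-x_2$ and write $\hat q_2$ for its Fourier transform.

**Theorem 3.4** *Let $K\ge2$, and let $q_2,\dots,q_K$ satisfy (D) for some $\beta>2$. Suppose that $1+\hat q_2(\lambda)>0$ for all $\lambda$. Then there are $m$ and $p_0$ such that, for every $p\ge p_0$, some process of order at most $m$ satisfies (A1), has intensity $p$, and has factorial cumulant densities $pq_2,\dots,pq_K$. Its spectral density is $(p/2\pi)(1+\hat q_2)$.*

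*Proof.* Since $\hat q_2$ vanishes at infinity, there is $\delta\in(0,1/2]$ with $1+\hat q_2\ge2\delta$. Put $\varepsilon=\delta/20$ and $q_1=1$. For a finite functional $W$ with densities, let $\gamma_k(W)$ be the density of $\Gamma_k$ in (2.3). Note that $0\le\gamma_k(V_l)\le e\,\omega^{\otimes k}$ for all $l$.

We first write each $q_k$ as an average of translates. Define
$$g_1=(1-\delta)L^{-1}1_{[0,L]}+\delta\omega,\qquad g_k=L^{-1}1_{[0,L]^k}\,q_k\quad(k\ge2),$$
and $e_k=q_k\min(1,d/L)/\Omega_k$, so that $e_1=0$. As $e_k$ is translation invariant,
$$\int(g_k+e_k\omega^{\otimes k})(x_1-t,\dots,x_k-t)\,dt=q_k(x).\tag{3.2}$$
By (2.6), we can fix $L$ such that all $|e_k|\le\varepsilon/10$.

Put $b_k=g_k-3\varepsilon\gamma_k(V_K)$. Then $b_1\ge(\delta-3e\varepsilon)\omega>0$. For bounded real $\phi$, Plancherel's theorem applied to $\phi1_{[0,L]}$ and the Cauchy-Schwarz inequality give
$$\int b_1\phi^2+\iint b_2\,\phi^{\otimes2}\ge(\delta-6e\varepsilon)\int\omega\phi^2,\qquad\delta-6e\varepsilon>0.\tag{3.3}$$

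Choose a partition such that each $b_k/\omega^{\otimes k}$ is uniformly within $\varepsilon/10$ of its cell averages. By (3.3), the integrals of the $b_k$ over products of cells satisfy the assumptions of Lemma A.2. We obtain a ridge polynomial $F$ such that the regular ridge functional $R=F\circ\mu$ satisfies
$$|\gamma_k(R)-b_k|\le\tfrac\varepsilon5\,\omega^{\otimes k},\qquad k\le K .$$
Let $m=\max(K,\deg F)$.

It remains to correct the error exactly. Let $W$ be the functional of degree at most $K$ defined by
$$\gamma_k(W)=g_k+e_k\omega^{\otimes k}-\gamma_k(R)-\tfrac\varepsilon4\gamma_k(V_m),\qquad k\le K .$$
Then
$$|\gamma_k(W-3\varepsilon V_K)|\le\big(\tfrac3{10}+\tfrac e4\big)\varepsilon\,\omega^{\otimes k}\le\varepsilon\,\omega^{\otimes k}.$$
By the inversion formula in (2.3), the densities of $W-3\varepsilon V_K$ are bounded in absolute value by $e\varepsilon\,\omega^{\otimes k}$. Hence $W\succeq0$.

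By Theorem 2.3 and (R1), $p(\overline R+\frac\varepsilon4\overline V_m+\overline W)$ is realizable for all large $p$. Its densities are $O(\Omega_k)$, so (A1) holds. By (3.2), its first $K$ factorial cumulant densities are $pq_k$. □

The conditions $1+\hat q_2\ge0$ and, by Theorem 3.3, $1+\hat q_2(0)>0$ are necessary. A lower bound on the intensity is also needed in general, because the second factorial moment density $p^2+pq_2$ must be nonnegative.

**Example 3.5** Consider the rational spectral densities of Tuan (1981), which appear in Example 3.6 of Eichler (1995). Let $s$ be an even rational function, finite and positive on $\mathbb R$, with $s(\infty)=1$. Then $s-1$ is the Fourier transform of a continuous, exponentially decreasing function. By Theorem 3.4, $ps/2\pi$ is the spectral density of a process satisfying (A1) for all large $p$. Its order must be at least $1/\{8s(0)\}$. The third and fourth factorial cumulant densities, which enter the limiting covariances in that paper, can be prescribed at the same time, subject to (D).

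## Appendix

We write $z_j=x_je^{i\theta_j}$ with $x_j\ge0$ and $|\theta_j|\le\pi$, and put $\rho=\max_jx_j$. For a real polynomial $F=\sum a_\alpha z^\alpha$, define
$$\Delta_F(z)=F(x)-\operatorname{Re}F(z)=\sum_\alpha a_\alpha x^\alpha\{1-\cos(\alpha\cdot\theta)\},\qquad\mathcal E(z)=\sum_jx_j(1-\cos\theta_j).$$
By the maximum principle, a polynomial with $F(0)=0$ is a ridge polynomial if and only if $\Delta_F\ge0$ on $\mathbb C^r$. The triangle and Cauchy-Schwarz inequalities give
$$1-\cos(\phi_1+\dots+\phi_k)\le k\sum_{i=1}^k(1-\cos\phi_i),\tag{A.1}$$
and hence
$$0\le\Delta_{z^\alpha}(z)\le|\alpha|^2\max_{j:\alpha_j>0}x^{\alpha-e_j}\ \mathcal E(z).\tag{A.2}$$

Let $F$ be a ridge polynomial of degree at most $m$, where $m\ge2$, with homogeneous parts $F_k$. Then
$$\partial_jF(x)\ge0,\qquad\partial_jF_m(x)\ge0,\qquad|F_m(z)|\le F_m(x),\qquad F_{m-1}(x)\ge0.\tag{A.3}$$
The first inequality follows from the definition, and the second by scaling. For the third, let $t\to\infty$ in $\operatorname{Re}F(t\zeta z)\le F(tx)$, where $|\zeta|=1$ is arbitrary. For the fourth, do the same with $z=x$ and $\zeta=e^{2\pi i/m}$, so that the terms of degree $m$ cancel.

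We use the following case of Tan and To (2018, Theorem 1.1). *Let $\Pi$ be a nonconstant homogeneous real polynomial in $l$ variables such that*

*(P1) $\Pi(e_j)>0$ for each unit vector $e_j$;*

*(P2) $\partial_j\Pi(x)>0$ for each $j$ and each $x\in\mathbb R_+^l\setminus\{0\}$ with $x_j=0$;*

*(P3) $|\Pi(z)|<\Pi(|z_1|,\dots,|z_l|)$ unless $z$ is a complex multiple of a vector in $\mathbb R_+^l$.*

*Then, for all large $j$, every monomial of degree $j\deg\Pi$ has a positive coefficient in $\Pi^j$.*

**Lemma A.1** *Let $m\ge2$, and let $F$ be a ridge polynomial of degree at most $m$. Let $S$ be a polynomial of degree $m$ with $S(0)=0$ and positive coefficients for all monomials of degrees $1,\dots,m$. Then $\exp\{n(F+S)\}$ has nonnegative Taylor coefficients for all large real $n$.*

*Proof.* Put $H=F+S$ and $\Pi(z_0,z)=z_0^m\{B+H(z/z_0)\}$ with $B>0$. Conditions (P1) and (P2) follow from (A.3) and the positivity of the coefficients of $S$. Here we use $\partial_0\Pi(0,x)=H_{m-1}(x)$. We show that (P3) holds for large $B$.

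Let $z\ne0$. Relabel the coordinates so that $x_1=\rho$, and put
$$a^2=\sum_j\frac{x_j}\rho\,|e^{i\theta_j}-e^{i\theta_1}|^2,\qquad b=|e^{i\theta_1}-1| .$$
Then $z$ is a complex multiple of a nonnegative vector if and only if $a=0$, and $z\in\mathbb R_+^r$ if and only if $a=b=0$. Below, $c$ and $c'$ are positive constants independent of $z$ and $B$.

With $h_\alpha$ denoting the coefficients of $H$, consider
$$G_{kl}=H_k(x)H_l(x)-\operatorname{Re}H_k(z)\overline{H_l(z)}=\frac12\sum_{|\alpha|=k,\ |\alpha'|=l}h_\alpha h_{\alpha'}\,x^{\alpha+\alpha'}\big|e^{i(\alpha-\alpha')\cdot\theta}-1\big|^2 .$$
Write $(\alpha-\alpha')\cdot\theta=(k-l)\theta_1+\chi$, where $\chi=\sum_j(\alpha_j-\alpha_j')(\theta_j-\theta_1)$. Then
$$x^{(\alpha+\alpha')/2}|e^{i\chi}-1|\le(k+l)\rho^{(k+l)/2}a .$$
Consequently,
$$G_{kl}=\tfrac12H_k(x)H_l(x)\,|e^{i(k-l)\theta_1}-1|^2+O\big(\rho^{k+l}(a^2+ab)\big).\tag{A.4}$$
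In particular, $G_{kl}=O(\rho^{k+l}(a^2+b^2))$.

By (A.3), $H_m(x)-|H_m(z)|\ge S_m(x)-|S_m(z)|$ and $H_m(x)\ge S_m(x)$. Therefore
$$G_{mm}\ge\tfrac12\{S_m(x)^2-|S_m(z)|^2\}\ge c\rho^{2m}a^2.\tag{A.5}$$
The last step keeps only the pairs of monomials $z_1^m$ and $z_1^{m-1}z_j$ in the expansion of the difference. This proves (P3) for $z_0=0$.

For $z_0\neq0$, we may take $z_0=1$. We have
$$\{B+H(x)\}^2-|B+H(z)|^2=\sum_{k,l}G_{kl}+2B\Delta_H(z),\tag{A.6}$$
and
$$\Delta_H(z)\ge\Delta_S(z)\ge c\,\mathcal E(z)\ge c'\rho(a^2+b^2).$$
By (A.3), $H_m(x)H_{m-1}(x)\ge c\rho^{2m-1}$. Thus (A.4) and (A.5) give, for $\rho\ge1$,
$$\sum_{k,l}G_{kl}\ge c\rho^{2m}a^2+c\rho^{2m-1}b^2-c'\rho^{2m-1}(a^2+ab)-c'\rho^{2m-2}(a^2+b^2).$$
This is nonnegative for $\rho\ge\rho_0$, if $\rho_0$ is large enough. For $\rho\le\rho_0$, the same sum is $O(\rho(a^2+b^2))$. For large $B$, (A.6) is therefore positive unless $a=b=0$. Since $B+H(x)>0$, (P3) follows.

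By the theorem of Tan and To, there is $j_0$ such that, for $j\ge j_0$, all coefficients of $(B+H)^j$ up to degree $mj$ are positive. Now
$$e^{nB}e^{nH}=\sum_{j\ge0}\frac{n^j}{j!}(B+H)^j .$$
For large $n$, the term with $j=j_0$ dominates the sum of the earlier terms coefficient by coefficient. □

**Lemma A.2** *Let $K\ge2$, and let $b_k$, $1\le k\le K$, be real symmetric arrays indexed by $\{1,\dots,r\}^k$. Suppose that $b_1$ has positive entries and that $\Sigma=\operatorname{diag}(b_1)+b_2$ is positive definite. Then there are ridge polynomials whose derivatives of orders $1,\dots,K$ at $(1,\dots,1)$ are arbitrarily close to $b_1,\dots,b_K$.*

*Proof.* Let $J(F)$ be the list of these derivatives. Let $\mathcal J$ be the closure of the set of all $J(F)$ with $F$ a ridge polynomial. This is a closed convex cone. Call $F$ *strict* if $F(0)=0$ and, for some $\varepsilon>0$, $\Delta_F\ge\varepsilon\mathcal E$ whenever $\rho\le1$.

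*Step 1: If $F$ is strict, then $J(F)\in\mathcal J$.* Apply (A.2) to $F(\sigma z)-F(z)$. This shows that $\Delta_F\ge0$ for $\rho\le\sigma$, if $\sigma>1$ is close enough to one. For $\rho\ge\sigma$, (A.2) gives $\Delta_F\ge-c'\rho^{\deg F}\mathcal E$.

Let $T_M(z)=\sum_iz_i^M(1+\sum_jz_j)$. If $x_i=\rho\ge1$, then (A.1) with $\theta_j=(M\theta_i+\theta_j)-M\theta_i$ yields
$$\Delta_{T_M}\ge\rho^M\Big[1-\cos M\theta_i+\sum_jx_j\{1-\cos(M\theta_i+\theta_j)\}\Big]\ge\frac{\rho^{M-1}}{2r}\,\mathcal E .$$
Hence $F+\sigma^{-M/2}T_M$ is a ridge polynomial for large $M$. The added term changes $J(F)$ by $O(M^K\sigma^{-M/2})$, which tends to zero.

*Step 2: Strict polynomials approximate $b_1$ and $b_2$.* The matrices $vv^\top$, where $v$ has positive integer entries, span the symmetric matrices. We can therefore write $b_2=\sum s_iv_iv_i^\top$ with real $s_i$. Put $F=F_+-F_-$, where
$$F_+=b_1\cdot z+\sum_{s_i>0}s_ik^{-2}z^{kv_i},\qquad F_-=\sum_{s_i<0}|s_i|\,l^{-2}z^{lv_i}.$$
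The first two derivatives of $F$ at $(1,\dots,1)$ tend to $b_1$ and $b_2$ as $k,l\to\infty$. We show that, for fixed $k$, $F$ is strict when $l$ is large.

Let $\Sigma_-=\sum_{s_i<0}|s_i|v_iv_i^\top$. For $\rho\le1$ and all $l$, we have $\Delta_{F_-}\le\frac12\theta^\top\Sigma_-\theta$. As $x\to(1,\dots,1)$ and $\theta\to0$,
$$\Delta_{F_+}=\tfrac12\theta^\top(\Sigma+\Sigma_-)\theta+o(|\theta|^2).$$
So there is $\delta>0$, independent of $l$, such that $\Delta_F\ge c|\theta|^2\ge c\,\mathcal E$ if $\min x_j\ge1-\delta$ and $|\theta|\le\delta$.

On the rest of the unit polydisc, $\Delta_{F_-}=o(1)\mathcal E$ uniformly as $l\to\infty$. Indeed, if $\min x_j\le1-\delta$, then (A.2) gives $\Delta_{F_-}\le c'(1-\delta)^{l-1}\mathcal E$. If $\min x_j\ge1-\delta$ and $|\theta|\ge\delta$, then $\mathcal E$ is bounded below and $\Delta_{F_-}=O(l^{-2})$. Since $\Delta_{F_+}\ge(\min b_1)\mathcal E$, the claim follows.

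*Step 3: The higher derivatives are free.* Let $\ell$ be a linear form which is nonnegative on $\mathcal J$. By (A.2), both polynomials $2\sum z_j\pm|\alpha|^{-2}z^\alpha$ are strict for every $\alpha\ne0$. Step 1 therefore gives $|\ell(J(z^\alpha))|\le c'|\alpha|^2$.

The distinct entries of $J(z^\alpha)$ are products of falling factorials in $\alpha$, with distinct leading monomials whose degrees are the orders of differentiation. The quadratic bound thus forces $\ell$ to involve only derivatives of orders one and two. Steps 1 and 2 now give $\ell(b_1,\dots,b_K)\ge0$. By the separation theorem, $(b_1,\dots,b_K)\in\mathcal J$. □

**Lemma A.3** *There is an absolute constant $A$ such that, for every integer $M\ge2$, some ridge polynomial $\sum_{k=1}^{12M}a_kz^k$ has $\sum ka_k\ge1/2$ and $\sum k^2a_k=2A/M$.*

*Proof.* Let $w_2=1$ and $w_k=M^{-1/2}k^{-3/2}$ for $3\le k\le M$. Put
$$F(z)=\sum_{k=2}^Mw_k\Big(z-\frac{z^k}{k^2}\Big)+\frac A{M^2}\sum_{k=10M+1}^{12M}\frac{z^k}{k^2}.$$
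The two coefficient sums are as stated. For $z=re^{i\theta}$ with $r>0$ and $0<\theta\le\pi$, let
$$\phi_k=\frac{1-\cos k\theta}{k^2(1-\cos\theta)}\in[0,1].$$
Then
$$\frac{\Delta_F(z)}{r(1-\cos\theta)}=\sum_{k=2}^Mw_k(1-r^{k-1}\phi_k)+\frac A{M^2}\sum_{k=10M+1}^{12M}r^{k-1}\phi_k .$$
This is nonnegative for $r\le1$.

For $r>1$, write $r=e^{x/M}$ and $\theta=y/M$. The right hand side is at least $U_1+U_2-U_3$, where $U_2$ is its second term and
$$U_1=\sum w_k(1-\phi_k)\ge0,\qquad U_3=\sum w_k(r^{k-1}-1).$$
Since $\sum(k-1)w_k\le3$, we have $U_3\le3xe^x/M\le3e^{2x}/M$.

If $y\ge8\pi$, let $k_0=\lceil2\pi/\theta\rceil$. Then $2k_0\le M$, and $\phi_k\le1/4$ for $k\ge k_0$. Summing over $k_0\le k\le2k_0$ gives
$$U_1\ge c\sqrt y/M .$$

To bound $U_2$, let $j=\min(M,\lfloor\pi/\theta\rfloor)$. We use $|\sin(j\theta/2)|\le|\sin(k\theta/2)|+|\sin((k+j)\theta/2)|$ for $10M<k\le11M$. This gives
$$\sum_{k=10M+1}^{12M}\sin^2(k\theta/2)\ge\frac M4\sin^2(j\theta/2)\ge\frac M4\min(y/\pi,1/2)^2 .$$
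In this range of $k$, $\phi_k\ge\sin^2(k\theta/2)/(36y^2)$. Hence
$$U_2\ge cA\,e^{10x}\min(1,y^{-2})/M .$$

Choose $B\ge8\pi$ with $c\sqrt B\ge3$, and then $A=3B^2/c$. If $y\ge Be^{4x}$, then $U_1\ge U_3$. Otherwise $U_2\ge U_3$. Thus $\Delta_F\ge0$ everywhere. □
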